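\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\B}{\mathcal B}
\newcommand{\G}{\mathcal G}
\newcommand{\R}{\mathcal R}
\newcommand{\MD}{\mathit{MD}}
\newcommand{\PL}{\mathit{PL}}
\newcommand{\GT}{\tau\text{-}\mathit{GT}}
\newcommand{\SQ}{\tau\text{-}\mathit{SQ}\text{-}}
\newcommand{\eps}{\varepsilon}

\title{Safe Voting in Complete Metric Spaces:\\ What Honest Voters Can Enforce}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A majority vote between a status quo and one proposal can be made safe and live against a fraction $\sigma$ of sybils and a fraction $\mu$ of abstainers exactly when $3\sigma+2\mu<1$. Meir, Shahaf, Shapiro and Talmon attained this bound by adding virtual votes to the status quo, and conjectured that their mechanism behaves similarly in other metric spaces.

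Working with divisible votes, we extend their theorem to every complete metric space and strengthen its liveness guarantee. In the same parameter range, our \emph{Gate mechanism} is safe with respect to the Median, wherever that rule is defined, and its outcome lies in every gated set containing the active honest votes. If $\sigma+\mu>0$, no safe mechanism can make this promise for any other closed set. We then resolve the conjecture for base rules that respect strict majorities and use the status quo only to break ties: adding virtual votes to such a rule can attain the binary threshold if and only if the space is a median space. In every other space, when safety is measured against the Median, the best threshold for virtual votes with such rules is $5\sigma+2\mu<1$, up to its boundary. Finally, we determine the worst-case relaxed safety of the Gate mechanism in its live range, which also settles that question for unboundedly many referenda.
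\end{abstract}

\section{Introduction}

The ballots that an online community counts differ from the opinions of its members in two ways. Some ballots come from \textbf{sybils}, and some members \textbf{abstain}. Meir, Shahaf, Shapiro and Talmon~\cite{MSST} handle both problems by leaning on the status quo $r$. They ask for \emph{safety}, meaning that the outcome lies between $r$ and the choice that a base rule would make on the honest population, and for \emph{liveness}, meaning that the active honest voters can obtain any alternative. Their status quo Enforcing (SQ) mechanism adds to $r$ a number of virtual votes equal to $\tau$ times the turnout. Their main theorem states that for two alternatives and Majority it is safe and live exactly when
\begin{equation}\label{eq:range}
\frac{\sigma+\mu}{1-\mu}\le\tau<\frac{1-2\sigma-\mu}{1-\mu}.
\end{equation}
This range is nonempty if and only if $3\sigma+2\mu<1$. They carry the result to multiple referenda, lines and trees, and conjecture similar tradeoffs for the SQ mechanism in other metric spaces, given suitable base rules.

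\paragraph{Liveness under partial agreement.}
In a large space, liveness alone asks for little. A plain supermajority rule is safe and live in the range~\eqref{eq:range} for any base rule that respects majorities, but it moves only when most ballots are identical. Suppose that a community ranks projects, and that all honest voters agree on the top three while ordering the projects in many different ways. Supermajority keeps the old ranking. We therefore ask which \emph{sets} of alternatives can be enforced, in the sense that the outcome lies in the set whenever all active honest votes do.

\paragraph{Results.}
Let the alternatives form a complete metric space. The answer is given by its \emph{gated} sets: those that each point can enter through a single gate without lengthening its route to any member.
\begin{enumerate}
\item Let the base rule select from every gated set that holds a strict majority, as the Median does. Then one mechanism is safe and enforces all gated sets, exactly in the range~\eqref{eq:range} (Theorem~\ref{thm:main}). If $\sigma+\mu>0$, no safe mechanism enforces any other closed set (Theorem~\ref{thm:lower}).
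\item In median spaces this mechanism is the SQ mechanism for the Median (Theorem~\ref{thm:median}). In every other space, virtual votes lose a fixed amount, provided that the rules respect strict majorities and use $r$ only to break ties. Against the Median they reach $5\sigma+2\mu<1$ and cannot pass $5\sigma+2\mu=1$. A rule that serves as its own base rule cannot pass $7\sigma+4\mu=2$ (Proposition~\ref{prop:pl} and Theorem~\ref{thm:gap}).
\item We find the exact relaxed-safety guarantee of our mechanism in its live range, in the worst case over spaces (Theorem~\ref{thm:alpha}). Multiple referenda are the worst case. For them, \cite{MSST} shows that the binary bound fails and leaves the general bound undetermined.
\end{enumerate}

\subsection{Related Work}

\paragraph{Sybils and abstention.}
The model builds on reality-aware social choice~\cite{ST}. Shahaf, Shapiro and Talmon~\cite{SST} obtained the threshold $\sigma<1/3$ under full participation. The closest work is~\cite{MSST}, and we know of no later progress on its conjecture. That paper also observes that Plurality with virtual votes fails for three unordered alternatives when $\sigma>1/5$. We show that this constant is exact and that the obstruction is far more general. Allouah et al.~\cite{AGHV} study a different notion of resilience, which bounds each voter's influence. Bulteau et al.~\cite{BSST} develop voting in general metric spaces.

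\paragraph{Gated sets and median spaces.}
Goldman and Witzgall~\cite{GW} used gates to localize optimal facility locations, and inequality~\eqref{eq:gw} below is their argument. The basic theory of gated sets, including their intersection properties, is classical~\cite{DS}. We use the account of Chatterji, Dru\c{t}u and Haglund~\cite{CDH}. The special role of median structures in majority voting and strategyproof choice is also well known~\cite{BB,NP}.

\paragraph{Byzantine agreement.}
Enforcing a set resembles convex validity in distributed agreement. Intersecting all convex sets that contain enough inputs is the ``safe area'' method of Mendes and Herlihy~\cite{MH} and Vaidya and Garg~\cite{VG}, extended to abstract convexities by Nowak and Rybicki~\cite{NR}. Our mechanism borrows this idea and applies it to gated sets. Melnyk, Wang and Wattenhofer~\cite{MWW} study Byzantine agreement on rankings. These works do not require safety relative to a status quo.

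\subsection{Structure of the Paper}
\begin{itemize}
\item Section~\ref{sec:general} sets up the model, analyzes the Gate mechanism and proves the matching lower bound.
\item Section~\ref{sec:virtual} treats virtual votes, first in median spaces and then beyond them.
\item Section~\ref{sec:relaxed} treats relaxed safety, and Section~\ref{sec:discussion} lists what remains open.
\end{itemize}

\paragraph{Main notation.} The following symbols are used throughout.
\begin{center}
\begin{tabular}{ll}
\hline
$(A,\delta)$, $r$ & space of alternatives, status quo\\
$H^+,H^-,S$ & active honest, inactive honest and sybil votes\\
$\sigma,\mu$ & bounds on the fractions of sybils and of abstainers\\
$h=1-\sigma$ & least possible honest weight\\
$g=1-\sigma-\mu$ & least possible active honest weight\\
$\kappa=h/2-\mu$ & active weight above which an honest majority is possible\\
$\tau$, $q=\tau(1-\mu)$ & bias towards $r$, and its weight at the lowest turnout\\
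\hline
\end{tabular}
\end{center}

\section{The General Setting: Complete Metric Spaces}\label{sec:general}

\subsection{Preliminaries}

Throughout, $(A,\delta)$ is a complete metric space with at least two points. The \emph{interval} between $x$ and $y$ is the closed set
\[
\B(x,y)=\{z:\delta(x,z)+\delta(z,y)=\delta(x,y)\}.
\]
A set is \emph{convex} if it contains the interval between any two of its points.

\begin{definition}[Gated set]
A \emph{gate} of $x$ in $C\subseteq A$ is a point of $C$ that lies in $\B(x,y)$ for all $y\in C$. The set $C$ is \emph{gated} if every $x\in A$ has a gate $\pi_C(x)$ in it.
\end{definition}

A gate is the unique nearest point of $C$ to $x$. Gated sets are closed and convex~\cite[Lemma~2.13]{CDH}. Singletons and $A$ itself are gated.

\paragraph{Voters.}
A \emph{profile} is a finitely supported function $U:A\to\mathbb R_{\ge0}$. We write $U(C)$ for the weight in $C$, $|U|$ for the total weight and $[a]$ for a unit weight on $a$. Inequalities between profiles and positive parts $(\cdot)_+$ are pointwise. The \emph{margin} of $C$ is $\Delta_U(C)=2U(C)-|U|$.

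Fix $\sigma,\mu\ge0$ with $\sigma+\mu<1$. A \emph{population} is a triple $(H^+,H^-,S)$ of profiles of total weight $1$, with $|S|\le\sigma$ and $|H^-|\le\mu$. Its honest profile is $H=H^++H^-$ and its active profile is $V^+=H^++S$. Weights are divisible, as in the nonatomic model of~\cite{MSST}, but abstention is adversarial. Finite electorates are a special case, so our guarantees of exact safety and liveness apply to them. The lower bounds and Section~\ref{sec:relaxed} use divisibility.

\paragraph{Rules.}
A \emph{rule} (or mechanism) $\R$ assigns an alternative $\R_r(U)$ to each status quo $r$ and nonzero profile $U$, and is invariant under scaling $U$. It is \emph{majoritarian} if it selects any alternative that has more than half of the weight. It is \emph{localized} if its outcome lies in every gated set that has more than half of the weight. Localized rules are majoritarian.

Plurality ($\PL$) selects an alternative of largest weight, preferring $r$ in ties. The Median ($\MD$) selects a minimizer of
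\[
f_U(x)=\sum_aU(a)\,\delta(a,x)
\]
that is nearest to $r$. Whenever we mention $\MD$, we assume that such a point exists. This holds if closed balls are compact, and also in median spaces (Theorem~\ref{thm:median}).

Let $C$ be gated. Moving from $x$ to $\pi_C(x)$ shortens the distance to each vote in $C$ by $\delta(x,\pi_C(x))$, and lengthens the other distances by at most that much. Hence
\begin{equation}\label{eq:gw}
f_U(x)-f_U(\pi_C(x))\ge\Delta_U(C)\,\delta(x,\pi_C(x)).
\end{equation}
In particular the Median is localized, however its ties are broken.

\subsection{Safety, Liveness and Enforcement}

\begin{definition}\label{def:props}
Each of the following is required for every status quo $r$ and every population. A rule $\R$
\begin{itemize}
\item is \emph{safe} with respect to a base rule $\G$ if $\R_r(V^+)\in\B(r,\G_r(H))$;
\item is \emph{live} if for each $a\in A$ there is a profile $Y$ with $|Y|=|H^+|$ and $\R_r(Y+S)=a$;
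\item \emph{enforces} a nonempty set $C$ if $\R_r(V^+)\in C$ whenever $H^+$ is supported in $C$.
\end{itemize}
\end{definition}

The first two notions are those of~\cite{MSST}. A rule that enforces all singletons is live.

Our lower bounds rest on what a rule cannot infer from the ballots. Call profiles $X$ and $H$ \emph{compatible} if $|X|=1-\mu$, $|H|=h$ and $|(H-X)_+|\le\mu$.

\begin{lemma}\label{lem:compatible}
Let $\R$ be safe with respect to $\G$, and let $|X|=1-\mu$.
\begin{enumerate}
\item[(a)] If $H$ is compatible with $X$, then $\R_r(X)\in\B(r,\G_r(H))$.
\item[(b)] If $|D|\le h$ and $|(D-X)_+|\le\mu$, then some $H\ge D$ is compatible with $X$.
\item[(c)] If $\G$ is majoritarian and $X(y)>\kappa$, then $\R_r(X)\in\B(r,y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The profile $\min(H,X)$ has weight at least $h-\mu=g$. Choose $H^+\le\min(H,X)$ of weight $g$. Then $(H^+,H-H^+,X-H^+)$ is a population with honest profile $H$ and active profile $X$.

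(b) Since $|\max(D,X)|\le1$, there is $E\ge\max(D,X)$ of weight $1$. Choose $H$ of weight $h$ with $D\le H\le E$. Then $|(H-X)_+|\le|E-X|=\mu$.

(c) Apply (b) to $D=\min\{h,X(y)+\mu\}\,[y]$. The resulting $H$ has $H(y)>h/2$, so (a) gives the claim.
\end{proof}

\subsection{Optimal Safety-Liveness Tradeoff}

Gated sets that hold a majority never make conflicting demands. We include a proof, since the family may be infinite and the space need not be compact.

\begin{lemma}\label{lem:helly}
Let $\mathcal F$ be a family of gated sets, each with positive margin in a nonzero profile $U$. Then $\bigcap\mathcal F$ is nonempty and gated. If $\mathcal F$ is finite, its gate map is the composition of the gate maps of the members.
\end{lemma}

\begin{proof}
Any $C,D\in\mathcal F$ share a point $z$. For $x\in D$, convexity gives $\pi_C(x)\in\B(x,z)\subseteq D$.

Fix $r\in A$. For a finite subfamily $\mathcal E=\{C_1,\dots,C_k\}$, put $x_{\mathcal E}=\pi_{C_k}\cdots\pi_{C_1}(r)$. By the above, $x_{\mathcal E}\in\bigcap\mathcal E$. Let $y\in\bigcap\mathcal E$. Each step replaces the current point $x\in\B(r,y)$ by a point of $\B(x,y)\subseteq\B(r,y)$. So $x_{\mathcal E}$ is the gate of $r$ in $\bigcap\mathcal E$.

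By~\eqref{eq:gw}, no step increases $f_U$. Therefore
\[
|U|\,\delta(r,x_{\mathcal E})\le f_U(r)+f_U(x_{\mathcal E})\le2f_U(r).
\]
For $\mathcal E\subseteq\mathcal E'$, the gate property gives $\delta(x_{\mathcal E},x_{\mathcal E'})=\delta(r,x_{\mathcal E'})-\delta(r,x_{\mathcal E})$. The distances from $r$ are thus monotone and bounded, and the net $(x_{\mathcal E})$ is Cauchy. Gated sets and intervals are closed, so its limit lies in $\bigcap\mathcal F$, and in $\B(r,y)$ for every $y\in\bigcap\mathcal F$.
\end{proof}

\begin{definition}[Gate mechanism]
Let $\tau\in[0,1)$. A set $C$ is \emph{heavy} in a profile $X$ if $\Delta_X(C)>\tau|X|$. Let $K_\tau(X)$ be the intersection of all heavy gated sets. The mechanism $\GT$ returns the gate of $r$ in $K_\tau(X)$.
\end{definition}

That is, the mechanism makes the smallest change that satisfies every gated demand backed by more than a $(1+\tau)/2$ share of the ballots. For $\tau=0$ it is a localized rule, so localized base rules exist in every complete space.

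\begin{theorem}\label{thm:main}
Let $\G$ be a localized base rule on a complete metric space, and let $\tau\in[0,1)$.
\begin{itemize}
\item $\GT$ is safe with respect to $\G$ if and only if $\tau\ge\frac{\sigma+\mu}{1-\mu}$.
\item $\GT$ enforces every gated set if $\tau<\frac{1-2\sigma-\mu}{1-\mu}$. Otherwise it is not even live.
\end{itemize}
Thus some $\tau$ provides both guarantees exactly when
\[
\boxed{3\sigma+2\mu<1.}
\]
\end{theorem}

\begin{proof}
\textbf{Safety.} Suppose that $q\ge\sigma+\mu$. Every set $C$ that is heavy in $V^+$ satisfies
\[
\Delta_H(C)\ge\Delta_{V^+}(C)-|S|-|H^-|>q-\sigma-\mu\ge0.
\]
Since $\G$ is localized, $\G_r(H)\in K_\tau(V^+)$. The gate of $r$ in this set therefore lies in $\B(r,\G_r(H))$.

Suppose instead that $q<\sigma+\mu$. Let $X$ have weight $1-\mu$, with slightly more than $\max\{\kappa,0\}$ on $r$ and the rest on some $p\ne r$. The margin of $\{p\}$ can be made arbitrarily close to $\min\{\sigma+\mu,1-\mu\}$, which exceeds $q$. The outcome is then $p$, whereas Lemma~\ref{lem:compatible}(c) requires a safe rule to return $r$.

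\textbf{Liveness.} If $H^+$ is supported in a gated set $C$, then
\[
\frac{\Delta_{V^+}(C)}{|V^+|}\ge1-\frac{2|S|}{|V^+|}\ge\frac{1-2\sigma-\mu}{1-\mu}.
\]
For smaller $\tau$, the set $C$ is heavy and so contains the outcome. For all other $\tau$, take $S=\sigma[r]$ and $|H^-|=\mu$. However the honest voters vote, a set that misses $r$ has margin at most $g-\sigma\le q$. So $r\in K_\tau(V^+)$ and the outcome is $r$.
\end{proof}

With two alternatives, this is the main theorem of~\cite{MSST}. With several unordered alternatives, only singletons and $A$ are gated, and $\GT$ is the supermajority rule. Theorem~\ref{thm:median} will show that it also coincides with the mechanisms of~\cite{MSST} for referenda, lines and trees.

\paragraph{Lower bound.}
No safe mechanism enforces more, even if it is designed for a single set and the fractions of sybils and abstainers are tiny.

\begin{theorem}\label{thm:lower}
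Let $\R$ be any rule that is safe with respect to a majoritarian rule $\G$.
\begin{enumerate}
\item[(a)] If $\R$ is live or enforces some $C\ne A$, then $3\sigma+2\mu\le1$. The inequality is strict if $\G$ returns $r$ whenever $r$ has half of the weight, as $\MD$ and $\PL$ do.
\item[(b)] If $\sigma+\mu>0$, then every closed set that $\R$ enforces is gated.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) This is the indistinguishability argument of~\cite{MSST}. The inequality $3\sigma+2\mu>1$ says that $\sigma>\kappa$. Take $S=\sigma[r]$ and $|H^-|=\mu$. By Lemma~\ref{lem:compatible}(c), the outcome is $r$ however the honest voters vote. This contradicts liveness, and for $r\notin C$ it contradicts enforcement. If $\sigma=\kappa$ and the tie condition holds, apply parts (b) and (a) of the lemma to $D=(h/2)[r]$ to reach the same conclusion.

(b) Let $\R$ enforce the closed set $C$. Fix $r$, and let $d=\inf_{y\in C}\delta(r,y)$. For $v,w\in C$, put
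\[
x(v,w)=\R_r\Bigl(\tfrac{1-\mu}2[v]+\tfrac{1-\mu}2[w]\Bigr).
\]
Enforcement gives $x(v,w)\in C$. Since $\sigma+\mu>0$, we have $(1-\mu)/2>\kappa$, and Lemma~\ref{lem:compatible}(c) gives $x(v,w)\in\B(r,v)\cap\B(r,w)$. Hence
\[
\delta(v,x(v,w))\le\delta(r,v)-d,\qquad\delta(w,x(v,w))\le\delta(r,w)-d.
\]
We finish as in~\cite[Lemma~2.13(3)]{CDH}. By these inequalities, a sequence in $C$ whose distances from $r$ tend to $d$ is Cauchy. Its limit $v\in C$ has $\delta(r,v)=d$. For every $w\in C$ we then get $v=x(v,w)\in\B(r,w)$. So $v$ is a gate of $r$.
\end{proof}

\begin{example}[Rankings]\label{ex:rank}
Let $A$ be the rankings of at least three projects, with distance the number of pairs ordered differently. Then $\MD$ is Kemeny's rule. The rankings with a prescribed set of top $k$ projects form a gated set: the gate lifts these projects to the top and keeps the order within both groups. In the range~\eqref{eq:range}, the Gate mechanism is therefore safe with respect to Kemeny's rule, and it adopts every top-$k$ set on which the active honest voters agree.

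In contrast, the set of rankings that put $a$ above $b$ is not gated, since $bca\cdots$ has the two nearest points $abc\cdots$ and $cab\cdots$ in it. So if $\sigma+\mu>0$, no mechanism that is safe with respect to Kemeny's rule respects all unanimous pairwise comparisons of the active honest voters.
\end{example}

\section{The Reach of Virtual Votes}\label{sec:virtual}

For a rule $\R$ and $\tau\ge0$, the mechanism of~\cite{MSST} is
\[
\SQ\R_r(X)=\R_r\bigl(X+\tau|X|\,[r]\bigr).
\]
Its performance turns out to depend on triples of points. A \emph{median} of $u,v,w$ is a point of $\B(u,v)\cap\B(u,w)\cap\B(v,w)$. The space is a \emph{median space} if every triple has exactly one median. Trees, hypercubes, grids and $\mathbb R^d$ with the $\ell_1$ distance are examples.

We use two elementary facts.
\begin{itemize}
\item[(F1)] If $z\in\B(v,w)$, then $\B(v,z)\cap\B(w,z)=\{z\}$. Indeed, a point $x$ of the intersection has $\delta(v,x)+\delta(x,w)=\delta(v,w)-2\delta(x,z)$.
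\item[(F2)] If $z,z'$ are medians of $u,v,w$ and $z\in\B(u,z')$, then $z=z'$. Indeed, every median is at distance $\frac12(\delta(u,v)+\delta(u,w)-\delta(v,w))$ from $u$.
\end{itemize}

\subsection{Median Spaces}

\begin{theorem}\label{thm:median}
In a complete median space, $\MD$ is uniquely defined and the following hold.
\begin{enumerate}
\item[(a)] $\SQ\MD=\GT$ for all $\tau\in[0,1)$. Hence Theorem~\ref{thm:main} applies to $\SQ\MD$.
\item[(b)] Let $\tau=\frac{\sigma+\mu}{1-\mu}<1$, and let $\R$ be safe with respect to $\MD$. Then on every profile, the outcome of $\R$ lies between $r$ and the outcome of $\SQ\MD$.
\end{enumerate}
\end{theorem}

\begin{proof}
Every median space embeds isometrically in a space $L^1(\Omega)$, in which betweenness and medians are pointwise almost everywhere~\cite[Theorem~1.1(3) and Examples~2.8(7)]{CDH}. We regard $A$ as a subset of $L^1(\Omega)$ closed under pointwise medians, and we ignore null sets.

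(a) For $P=\{a_1,\dots,a_k\}\subseteq A$, let $I_P(\omega)$ be the real interval spanned by the values $a_i(\omega)$, and let
\[
\operatorname{box}(P)=\{x\in A:x(\omega)\in I_P(\omega)\text{ for all }\omega\}.
\]
Given $x\in A$, put $y_1=a_1$ and let $y_{i+1}$ be the median of $y_i,a_{i+1},x$. By induction, $y_k(\omega)$ is the point of $I_P(\omega)$ nearest to $x(\omega)$. So $y_k$ is a gate of $x$ in $\operatorname{box}(P)$. It also lies in every convex set containing $P$, and it equals $x$ when $x\in\operatorname{box}(P)$. Thus $\operatorname{box}(P)$ is the smallest gated set containing $P$.

It follows that $K_\tau(X)$ is the intersection of the boxes of the finitely many heavy subsets $P$ of the support of $X$. Let $x=\GT_r(X)$. Applying the last statement of Lemma~\ref{lem:helly} in $A$ and on the real line shows that $x(\omega)$ is the point nearest to $r(\omega)$ in
\[
[\ell(\omega),\ell'(\omega)]:=\bigcap_{P\text{ heavy}}I_P(\omega).
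\]

Let $U=X+\tau|X|[r]$, so that $P$ is heavy exactly when $X(P)>|U|/2$. Fix $\omega$ and view the votes as real numbers. If $r<\ell$, then more than half of $U$ is at or above $\ell$, and at most half is strictly above it. So $\ell$ is the smallest minimizer of the total distance. The case $r>\ell'$ is symmetric. If $\ell\le r\le\ell'$, then at most half of $U$ is strictly on either side of $r$, so $r$ is a minimizer.

In each case $x(\omega)$ is the minimizer nearest to $r(\omega)$. Integrating over $\omega$ shows that $x$ minimizes $f_U$. Any other minimizer must also minimize pointwise, so it is strictly farther from $r$. Hence $x=\MD_r(U)$. The case $\tau=0$ shows that $\MD$ is uniquely defined.

(b) Scale $X$ to weight $1-\mu$, and keep the notation above. Suppose that $y=\R_r(X)\notin\B(r,x)$. By symmetry, we may assume that $y>t:=\max(r,x)$ on a set $\Omega'$ of positive measure. Shrink $\Omega'$ so that the set $P$ of points $a$ in the support of $X$ with $a(\omega)>t(\omega)$ is constant on it.

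Since $t\ge\ell$, the set $P$ is not heavy. So $X(P)\le(1+\sigma)/2$, and $X(A\setminus P)\ge\kappa>0$. Let $D$ consist of $\mu[r]$ and a part of $X$ outside $P$ of weight $\kappa$. Lemma~\ref{lem:compatible}(b) gives a compatible $H\ge D$. On $\Omega'$, both $r$ and at least half of $H$ lie at or below $t$, and so $\MD_r(H)\le t<y$ there. This contradicts Lemma~\ref{lem:compatible}(a).
\end{proof}

Median spaces are also the only ones in which a safe mechanism can guarantee compromises.

\begin{corollary}
Let $0<3\sigma+2\mu<1$ and let $\G$ be localized. Some rule is safe with respect to $\G$ and enforces every interval if and only if $A$ is a median space.
\end{corollary}

\begin{proof}
By Theorems~\ref{thm:main} and~\ref{thm:lower}, such a rule exists exactly when all intervals are gated. In a median space they are~\cite[Lemma~2.14]{CDH}. Conversely, a gate of $u$ in $\B(v,w)$ is a median of $u,v,w$, and by (F2) it is the only one.
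\end{proof}

\subsection{Beyond Median Spaces}

A weaker tradeoff is available everywhere.

\begin{proposition}\label{prop:pl}
In every space, $\SQ\PL$ is live, and safe with respect to every majoritarian rule, if
\[
\frac{1+\sigma}{2(1-\mu)}\le\tau<\frac{1-2\sigma-\mu}{1-\mu}.
\]
This range is nonempty exactly when $5\sigma+2\mu<1$.
\end{proposition}

\begin{proof}
A winner $p\ne r$ has $V^+(p)>\tau|V^+|\ge(1+\sigma)/2$, and so $H(p)>(1+\sigma)/2-|S|\ge|H|/2$. This gives safety. The upper bound on $\tau$ gives $|H^+|>|S|+\tau|V^+|$, so unanimous active honest voters win.
\end{proof}

A converse needs some restriction on $\R$. A rule that can freely use $r$ could remove the virtual votes and then run any mechanism. We require that $r$ matter only in ties.

\begin{definition}[Impartial rule]
A profile $U$ is \emph{untied} for $\R$ if $\R_r(U)$ is the same for all $r$. The rule is \emph{impartial} if for every profile $U_0$ and every $t>|U_0|$ there is an untied $U\ge U_0$ of weight $t$.
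\end{definition}

Rules that ignore $r$ are impartial. So are $\PL$ and $\MD$, since adding weight to a winner makes it the only winner.

\begin{definition}[Line-consistent rule]
A rule is \emph{line-consistent} if it selects $z$ whenever the profile is supported on distinct points $v,z,w$ with $z\in\B(v,w)$, and each of $v,w$ has less than half of the weight.
\end{definition}

The Median is line-consistent. Indeed, if $U(v)\ge U(w)$, pairing the weight on $w$ with equal weight on $v$ gives $f_U(y)-f_U(z)\ge(U(z)+U(w)-U(v))\,\delta(y,z)>0$ for $y\ne z$.

\begin{theorem}\label{thm:gap}
Suppose that $A$ is not a median space. Let $\R$ and $\G$ be majoritarian, let $\R$ be impartial, and let $\SQ\R$ be live and safe with respect to $\G$.
\begin{enumerate}
\item[(a)] If $\G$ is line-consistent, or if some triple has no median, then $5\sigma+2\mu\le1$. Moreover, $\tau\ge\frac{1+\sigma}{2(1-\mu)}$ whenever $\sigma>0$.
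\item[(b)] If $\R=\G$, then $7\sigma+4\mu\le2$.
\end{enumerate}
\end{theorem}

The idea is that $\R$ cannot tell which votes are virtual. One profile can be read with two different status quos, and its outcome must be safe under both readings.

\begin{proof}
Theorem~\ref{thm:lower}(a) gives $\sigma\le\kappa$. For $\sigma=0$ this is all that is claimed, so assume $\sigma>0$. Then
\begin{equation}\label{eq:q}
\sigma+\mu\le q\le g-\sigma.
\end{equation}
Indeed, if $q>g-\sigma$, then sybils and virtual votes can give $r$ a strict majority, against liveness. So $\tau<1$. If $q<\sigma+\mu$, then the two-point profile in the proof of Theorem~\ref{thm:main} gives $p$ a strict majority even with the virtual votes, against safety.

Put $T=1-\mu+q$. Suppose that $U$ is untied for $\R$, with outcome $x$, and that $|U|=T$ and $U(r)\ge q$. Then $x$ is the outcome of $\SQ\R$ on the active profile $U-q[r]$ with status quo $r$. Lemma~\ref{lem:compatible}(c) gives
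\begin{equation}\label{eq:reading}
x\in\B(r,y)\quad\text{for every }y\ne r\text{ with }U(y)>\kappa.
\end{equation}

Fix a triple $u,v,w$ with no median if there is one. Otherwise fix a triple with two distinct medians $z,z'$. By (F1), a triple in which one point is between the other two has a unique median. So all the points just named are distinct.

\smallskip\noindent\textbf{Part (a).}
Suppose that $q<(1+\sigma)/2=1-\mu-\kappa$. Since also $2\kappa<1-\mu$ and $g<1-\mu$, there are numbers
\[
c_v>\max\{q,\kappa\},\qquad c_w>\kappa,\qquad g<c_v+c_w<1-\mu.
\]
Take an untied $U\ge q[u]+c_v[v]+c_w[w]$ of weight $T$. In the case of two medians, also require $U(z),U(z')\ge\eps$ for a small $\eps>0$. Let $x$ be its outcome. By~\eqref{eq:reading} with $r=u$ and with $r=v$,
\[
x\in\B(u,v)\cap\B(u,w)\cap\B(v,w).
\]
This is a contradiction if the triple has no median.

Otherwise $\G$ is line-consistent, and we may assume $z\ne x$. Consider
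\[
Y=\min\{c_v,h/2\}\,[v]+\min\{c_w,h/2\}\,[w]+\eps[z]\le U-q[u].
\]
We have $|Y|>g$, because $c_v+c_w>g$, $h/2+\kappa=g$ and $h\ge g$. The profile $H=(g/|Y|)\,Y+\mu[z]$ is compatible with $U-q[u]$, and it has $H(v),H(w)<h/2$. Thus $\G_u(H)=z$, and safety gives $x\in\B(u,z)$. This contradicts (F2).

Hence $q\ge(1+\sigma)/2$. Together with~\eqref{eq:q}, this gives $5\sigma+2\mu\le1$.

\smallskip\noindent\textbf{Part (b).}
Since $5\sigma+2\mu\le1$ implies $7\sigma+4\mu\le2$, only the case of two medians remains. Suppose that $7\sigma+4\mu>2$, that is, $4\kappa<5\sigma$. Put $\rho=h/T$. By~\eqref{eq:q}, we have $\rho\le1$ and $T-2q\ge2\sigma$.

\emph{Step 1: safety forces some line-consistency.}
Let $y,m,w$ be distinct with $m\in\B(y,w)$. Let $H$ be untied, of weight $h$, with
\begin{equation}\label{eq:forced}
H(y)\ge\rho q,\qquad H(w)\ge\rho q,\qquad H(m)>\rho\kappa.
\end{equation}
Apply~\eqref{eq:reading} to $H/\rho$ with $r=y$ and with $r=w$. The outcome of $\G$ on $H$ lies in $\B(y,m)\cap\B(w,m)$, so it is $m$ by (F1).

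\emph{Step 2: a weight estimate.}
We claim that
\begin{equation}\label{eq:budget}
\rho(q+j\kappa)-j\mu<2\sigma\qquad(j=1,2).
\end{equation}
The expression $\rho(q+j\kappa)=h\frac{q+j\kappa}{q+1-\mu}$ increases with $q$, since $2\kappa<1-\mu$. So it suffices to check $q=g-\sigma$, where $T=2g$. Using $h=g+\mu=2(\mu+\kappa)$, the left side of~\eqref{eq:budget} becomes
\[
\kappa-(j-1)\mu+\Bigl(\frac12+\frac\mu{2g}\Bigr)(j\kappa-\sigma).
\]
Now $g=\mu+2\kappa$ and $\kappa\ge\sigma$. So this is at most $2\kappa-\sigma$ for $j=1$, and at most $2\kappa-\sigma/2$ for $j=2$. Both are less than $2\sigma$.

Choose $k$ slightly larger than $\rho\kappa$, and put
\[
\eta=(k-\mu)_+,\qquad\xi=(\rho q+k-\mu)_+-\eta.
\]
Then $0\le\eta\le k$, $0\le\xi\le\rho q$ and $(\rho q-\xi)+(k-\eta)\le\mu$. By~\eqref{eq:budget},
\[
\xi+2\eta=\max\{0,\ \rho q+k-\mu,\ \rho q+2k-2\mu\}<2\sigma\le T-2q.
\]
Also $2\rho q+k<h$, because $2q+\kappa<2q+2\sigma\le T$.

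\emph{Step 3: one profile with three readings.}
For a sufficiently small $\eps>0$, take a profile
\[
U_0\ge q[u]+q[v]+\xi[w]+\eta[z]+\eta[z']
\]
of weight $T-4\eps$. Let $(r_i,y_i,m_i)$, for $i=1,2,3$, be $(u,v,z)$, $(v,u,z)$ and $(u,v,z')$. Put
\[
X_i=U_0-q[r_i],\qquad D_i=\rho q[y_i]+\rho q[w]+k[m_i].
\]
By Step~2, $|(D_i-X_i)_+|\le\mu$. So there is $E_i\ge\max(D_i,X_i)$ of weight $|X_i|+\mu=1-4\eps$. For small $\eps$ we have $|D_i|\le h-\eps\le|E_i|$, and we can choose $D_i\le Y_i\le E_i$ of weight $h-\eps$.

By impartiality there are untied profiles $H_i=Y_i+J_i$, with $J_i\ge0$ and $|J_i|=\eps$. They satisfy~\eqref{eq:forced}, so $\G$ selects $m_i$ on $H_i$. Again by impartiality, there is an untied $U\ge U_0+J_1+J_2+J_3$ of weight $T$. Each $H_i$ is compatible with $U-q[r_i]$, since
\[
\bigl(H_i-(U-q[r_i])\bigr)_+\le(Y_i-X_i)_+\le E_i-X_i.
\]
By safety, the outcome on $U$ lies in $\B(u,z)\cap\B(v,z)\cap\B(u,z')$. By (F1) it equals $z$, and then (F2) gives $z=z'$, a contradiction.
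\end{proof}

This answers the conjecture of~\cite{MSST} for impartial majoritarian rules. If ``similar tradeoff'' means the binary one, then a suitable base rule exists exactly in median spaces. If a worse constant is allowed, then Plurality is suitable everywhere. With the Median as base rule, the best region for virtual votes is, up to its boundary,
\[
\boxed{3\sigma+2\mu<1\ \text{ in median spaces},\qquad5\sigma+2\mu<1\ \text{ in all others.}}
\]
In Example~\ref{ex:rank}, three rankings forming a Condorcet cycle have no median. Under full participation, virtual votes therefore tolerate sybils only up to one fifth of the population, while the Gate mechanism tolerates any fraction below one third.

\section{Relaxed Safety}\label{sec:relaxed}

When $3\sigma+2\mu\ge1$, one can retain liveness by accepting outcomes that would be safe after a small change in the honest votes. The following is the notion of~\cite{MSST}, for divisible weights.

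\begin{definition}[Relaxed safety]
For $\alpha\ge0$, a rule $\R$ is \emph{$\alpha$-safe} with respect to $\G$ if, for every $r$ and every population, there is a profile $H'$ with
\[
|H'|\ge|H|,\qquad|(H'-H)_+|\le\alpha|H|,\qquad\R_r(V^+)\in\B(r,\G_r(H')).
\]
\end{definition}

\begin{theorem}\label{thm:alpha}
Let $0\le\tau<\frac{1-2\sigma-\mu}{1-\mu}$, and put
\[
\alpha^*=\max\left\{0,\ \frac{\sigma+\mu-q}{2(1-\sigma)},\ \frac{\sigma-q}{1-\mu-q}\right\}.
\]
In every complete metric space, $\GT$ is $\alpha^*$-safe with respect to every localized rule. If $0\le\alpha<\alpha^*$, then for some $d$ it is not $\alpha$-safe with respect to $\MD$ on $\{0,1\}^d$ with the Hamming distance.
\end{theorem}

The second term is the binary bound of~\cite{MSST}, and the third is the cost of a general space. For $\sigma=1/4$ and $\mu=\tau=0$ they are $1/6$ and $1/4$, the values in the three-issue example of~\cite{MSST}.

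\begin{proof}
\textbf{Upper bound.}
For fixed $\tau$, the value $\alpha^*$ is nondecreasing in $\sigma$ and $\mu$, and the assumption on $\tau$ survives decreasing them. So we may assume $|S|=\sigma$ and $|H^-|=\mu$. Put $e=\sigma-q$, and let $x$ be the outcome. Every heavy gated set $C$ contains $x$ and has $\Delta_{H^+}(C)>-e$. It suffices to move honest weight at most $\alpha^*h$ so that all these sets have positive margin in the new profile $H'$. Then $\G_r(H')\in K_\tau(V^+)$, and hence $x\in\B(r,\G_r(H'))$.

If $e\le\mu$, move weight $k=(e+\mu)_+/2\le\mu$ from $H^-$ to $x$. Then $k\le\alpha^*h$ and
\[
\Delta_{H'}(C)>-e+k-(\mu-k)\ge0.
\]

If $e>\mu$, we rescale the active honest votes, as is done for $\tau=0$ in the appendix of~\cite{MSST}. Put $\lambda=h/(g+e)<1$ and $H'=\lambda H^++\lambda e[x]$. Then $|H'|=h$ and $\Delta_{H'}(C)>-\lambda e+\lambda e=0$. The weight moved is at most $\lambda e=he/(1-\mu-q)\le\alpha^*h$.

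\textbf{Tightness.}
Note that $|e|<g$, since $e\le\sigma<g$ and $g+e=1-\mu-q>0$. On $\{0,1\}^d$, put $r=\mathbf0$, $S=\sigma[\mathbf1]$ and $H^-=\mu[\mathbf0]$. Spread $H^+$ uniformly over the vectors with exactly $j$ ones, where $0<j<d$. We can choose $j$ and $d$ so that $e'=g(1-2j/d)$ is less than $e$ and arbitrarily close to it. Each gated set $\{a:a_i=1\}$ has margin $\sigma-e'>q$ in $V^+$, so the outcome is $\mathbf1$.

Now $\alpha$-safety requires $\MD_r(H')=\mathbf1$, where $H'$ is obtained from $H$ by adding weight $k\le\alpha h$ and deleting weight at most $k$. The average margin of the $d$ sets is $-e'-\mu$ in $H$, and it must be nonnegative in $H'$. Each unit added or deleted raises it by at most $1$, so
\[
2k\ge e'+\mu.
\]
If $e'>0$, we can say more. Deleting a unit of $H^+$ raises the average by only $e'/g<1$, and at most $\mu$ units of $H^-$ can be deleted. Therefore
\[
k+\mu+(k-\mu)\frac{e'}g\ge e'+\mu,\qquad\text{that is,}\qquad\frac kh\ge\frac{e'}{g+e'}.
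\]
If $0\le\alpha<\alpha^*$, one of these bounds fails when $e'$ is close enough to $e$.
\end{proof}

The same population gives a lower bound for all mechanisms that offer our liveness guarantee.

\begin{corollary}
Let $\sigma>0$ and $2\sigma+\mu<1$. Consider the values $\alpha$ such that, for every complete metric space and localized base rule, some $\alpha$-safe rule enforces all gated sets. Their infimum is
\[
\max\left\{0,\ \frac{3\sigma+2\mu-1}{2(1-\sigma)},\ \frac{3\sigma+\mu-1}{2\sigma}\right\}.
\]
\end{corollary}

\begin{proof}
For the upper bound, let $q$ increase to $g-\sigma$ in Theorem~\ref{thm:alpha}. For the lower bound, use the population above with $q=g-\sigma$, for which $|e|<g$ still holds. Each set $\{a:a_i=1\}$ has active weight greater than $(1-\mu+q)/2=g$. So the same active profile arises from a population whose active honest votes all lie in that set. A rule enforcing these $d$ sets must return $\mathbf1$, and the tightness calculation applies to it.
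\end{proof}

\section{Discussion and Outlook}\label{sec:discussion}

For localized base rules, the threshold $3\sigma+2\mu<1$ holds in every complete metric space. The geometry determines which partial agreements can be safely honored, and whether virtual votes suffice to reach the threshold. Three questions remain.
\begin{itemize}
\item \textbf{The remaining constant.} Suppose that every triple has a median and some triple has several. For a rule that is its own base rule and is not line-consistent, we prove only the bound $7\sigma+4\mu\le2$, while Plurality attains $5\sigma+2\mu<1$. We have not determined the best region in this case, and it may depend on the space.
\item \textbf{Weaker betweenness.} In Euclidean space of dimension at least two, only points and the whole space are gated. By Theorem~\ref{thm:lower}, enforcing other closed sets there requires a weaker notion of safety. It would be useful to know how much weaker.
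\item \textbf{Computation.} The Gate mechanism is defined through all heavy gated sets. We have not studied its complexity on spaces that are described succinctly.
\end{itemize}

\end{document}
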